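# Learning Gaussians from Data Missing at Random in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a multivariate Gaussian to data missing at random is the textbook use of the EM algorithm and of iterative imputation. However, when the missingness pattern is not monotone, these methods have only local guarantees. We show that they can have exponentially many wrong fixed points, even with a correct model and infinite data. We then show that the wrong fixed points disappear when imputation is lifted to a convex family of densities. Using this reduction, we learn an arbitrary Gaussian in time polynomial in the dimension $d$ and the inverse accuracy $1/\varepsilon$, under any unknown missing-at-random mechanism that leaves a constant fraction of the records complete. If every record is complete with probability at least $\delta$, the algorithm uses $d^{O(\log(e/\delta))}+O(d^2/(\delta\varepsilon^2))$ records, and the second term is optimal.

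## 1 Introduction

Estimating a mean and a covariance from incomplete records was one of the original applications of EM [1]. The standard assumption is that the data are *missing at random* (MAR) [2]: the probability of a missingness pattern may depend in any way on the values it reveals, but not on those it hides. The likelihood can then be maximized without modeling the mechanism. In practice one alternates between imputing and refitting, by EM or by chained regressions [3]. The likelihood has been known to be multimodal since 1977 [4], so these iterations do not tell us whether the Gaussian can be learned efficiently.

Existing efficient methods need more structure. Monotone patterns reduce to a sequence of regressions [5]. If the pattern is independent of the data, moment estimators work [6], and EM has local guarantees for regression with missing covariates [7]. Other results treat coarse data with known covariance [8], or specific censoring rules [9].

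One could also discard the incomplete records and treat the rest as a truncated sample. Truncation methods, however, need access to the selection rule [10] or structural assumptions on it [11, 12]. In the latter case, apart from special rules such as halfspaces and boxes, the exponent of the running time grows with $1/\varepsilon$. For general MAR mechanisms, there is asymptotic theory for iterative imputation [13] and sieve maximum likelihood [14], and a population-level analysis of nonparametric chained equations [15]. These results do not give polynomial running times in high dimension. To our knowledge, no polynomial-time algorithm was known even when half of the records are complete.

The goal of this paper is to give such an algorithm for every constant fraction of complete records. We make no assumption on the complexity of the mechanism or the conditioning of the covariance. We first show that wrong fixed points persist with infinite, correctly specified data. We then reduce the problem to online convex optimization by imputing from a larger family of densities. This family need only reach an accuracy that is independent of $d$ and $\varepsilon$, after which a local method converges at the parametric rate.

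Complete proofs are in the appendix.

## 2 Learning from Data Missing at Random

Let $p_\star=\mathcal N(\mu_\star,\Sigma_\star)$ be an unknown Gaussian on $\mathbb R^d$, with $d\ge2$ and $\Sigma_\star\succ0$. A *MAR mechanism* is a family of measurable functions $\pi_o:\mathbb R^o\to[0,1]$, $o\subseteq[d]$, such that $\sum_o\pi_o(x_o)=1$ for every $x$. Nature draws $X\sim p_\star$, chooses $O=o$ with probability $\pi_o(X_o)$, and reveals the *record* $Z=(O,X_O)$. The learner receives independent records and does not know $\pi$.

If $X$ has density $q$, the record has law $q^\pi$ with density $\pi_o(x_o)q_o(x_o)$, where $q_o$ is the marginal of $q$. Given $Z$, the law of $X$ is $q(\cdot\mid X_O)$. Hence $\mathbb E_q[\cdot\mid Z]$ can be computed without knowing $\pi$. The population objective is

$$
L(q):=\mathrm{KL}(p_\star^\pi\,\|\,q^\pi)=\mathbb E\log\frac{p_{\star,O}(X_O)}{q_O(X_O)}.
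$$

We write $w:=\pi_{[d]}$ for the probability that a record is complete, and $\mathbb E_\star$ for expectation under $p_\star$.

**Definition 1.** An instance is *$\delta$-complete* if $\mathbb E_\star w\ge\delta$. It is *$\delta$-positive* if $w(x)\ge\delta$ for every $x$.

Positivity is the usual condition in the statistical literature. Completeness is weaker, can be checked from the data, and allows deterministic skip rules. Under completeness, the complete records alone do not identify $p_\star$. For example, let $\Sigma_\star=\mathrm{diag}(4,1)$ and $\mu_\star=0$, always reveal $X_1$, and reveal $X_2$ with probability $e^{-3X_1^2/8}$. Half of the records are complete, and they are exactly standard Gaussian.

A *quadratic* is a polynomial of degree at most two. The smallest fraction of information that survives the mechanism is

$$
\lambda_\star:=\inf_{h\text{ nonconstant quadratic}}\frac{\mathrm{Var}(\mathbb E_\star[h(X)\mid Z])}{\mathrm{Var}_\star(h)}.
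$$

Throughout, $c$ and $C$ denote positive absolute constants, and $\ell:=\log(e/\delta)$. We show in Appendix A.1 that $\lambda_\star\ge c\delta^5$ for $\delta$-complete instances and $\lambda_\star\ge\delta$ for $\delta$-positive ones. We count arithmetic operations on real numbers, treating eigendecompositions and approximate linear and semidefinite programming as polynomial-time primitives.

**Theorem 1.** *There is an algorithm that, given $\delta,\varepsilon\in(0,1)$, a number $0<\lambda\le\lambda_\star$, and records from a $\delta$-complete instance, returns a Gaussian $\hat p$ with $\mathrm{KL}(p_\star\|\hat p)\le\varepsilon^2$ with probability at least $0.9$. It uses*

$$
n_0+O\!\left(\frac{d^2}{\lambda\varepsilon^2}\right)\text{ records and time }\ \mathrm{poly}(n_0)+\frac{\mathrm{poly}(d)}{\lambda\varepsilon^2},
\qquad n_0=d^{O(\ell/\delta^2)}.
$$

*If the instance is known to be $\delta$-positive, the same holds with $n_0=d^{O(\ell)}$ and $\lambda=\delta$.*

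For fixed $\delta$, the running time is polynomial in $d$ and $1/\varepsilon$. By the chain rule for KL divergence, imputations drawn from $\hat p$ also have average KL error at most $\varepsilon^2$.

For $\delta$-positive instances, the term $d^2/(\delta\varepsilon^2)$ is optimal. A mechanism may erase each record entirely with probability $1-\delta$, and learning a Gaussian to total variation $\varepsilon$ takes $\Omega(d^2/\varepsilon^2)$ complete samples [16].

## 3 Equilibria and Failure of Iterative Imputation

A learner that imputes with $q$ and then fits $q'$ faces the loss

$$
f_q(q'):=-\mathbb E\,\mathbb E_q[\log q'(X)\mid Z].
$$

We call $q$ an *equilibrium* of a family if it minimizes $f_q$ over that family. Population EM replaces $q$ by the Gaussian minimizer of $f_q$, so its fixed points are the Gaussian equilibria. The truth is always one of them, but there can be many more.

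**Proposition 1.** *There is an absolute constant $\delta>0$ such that, for every even $d$, some $\delta$-positive instance has at least $2^{d/2}$ Gaussian equilibria. For $d=2$, population EM started anywhere in a certain nonempty open set keeps the wrong sign of the correlation forever.*

The construction realizes the sign ambiguity in Murray's finite data set [4] as the population law of a correctly specified model. These equilibria are also population fixed points of chained linear regressions with Gaussian noise (Appendix A.2). More data therefore does not remove the obstacle for either method.

## 4 Reduction by Lifting

We now enlarge the family used for imputation. Fix a reference Gaussian $\gamma$ and a degree $K$. Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis in $L^2(\gamma)$ of the polynomials of degree at most $K$, with $\psi_1=1$. Then $N\le(d+1)^K$. For $a\in(0,1/4]$, define

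$$
q_A(x):=\big(\psi(x)^\top A\psi(x)\big)\gamma(x),\qquad
A\in\mathcal A:=\{A=A^\top:\ \operatorname{tr}A=1,\ A\succeq (a/N)I\}.
$$

Each $q_A$ is a positive probability density. Squared-polynomial densities go back to [17], and their positive semidefinite relaxation is studied in [18].

Let $M(Z):=\mathbb E_\gamma[\psi\psi^\top\mid Z]$. Its entries are Gaussian moments of degree at most $2K$, so it is computable in time $d^{O(K)}$. The marginal likelihood ratio is linear in $A$:

$$
q_{A,O}(X_O)/\gamma_O(X_O)=\langle A,M(Z)\rangle .
$$

Thus $L(q_A)$ is convex in $A$, as in nonparametric maximum likelihood [19]. Moreover,

$$
\nabla_B f_{q_A}(q_B)\big|_{B=A}=-\mathbb E\frac{M(Z)}{\langle A,M(Z)\rangle}=\nabla_A L(q_A).
$$

Equilibria of a convex decision-dependent loss are the solutions of the variational inequality defined by this diagonal gradient [20]. Here they are exactly the global minimizers of $L(q_A)$.

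Lifted imputation is online gradient descent [21] on these losses. Starting from $A_1=I/N$, it computes

$$
A_{t+1}=P_{\mathcal A}\!\left(A_t+\eta\,\frac{M(Z_t)}{\langle A_t,M(Z_t)\rangle}\right),
\qquad \eta=\frac{a\sqrt2}{N\sqrt T},\tag{1}
$$

where $P_{\mathcal A}$ is the Frobenius projection.

**Theorem 2.** *For every MAR mechanism, the average $\bar A$ of $A_1,\dots,A_T$ satisfies*

$$
\mathbb E L(q_{\bar A})\le\min_{A\in\mathcal A}\mathrm{KL}(p_\star\|q_A)+\frac{\sqrt2N}{a\sqrt T}.
$$

The approximation term does not involve $\pi$. This is why the mechanism may be arbitrarily complicated.

A small value of $L(q)$ need not make $q$ accurate in regions where records are never complete. It does make $\log q$ close to the quadratic $\log p_\star$ at typical complete records, and we can extrapolate from there.

**Proposition 2.** *Suppose the instance is $\delta$-complete, and $q$ is a positive density with $L(q)\le\delta\tau^2$, where $0<\tau\le1$. Let $\hat h$ minimize the average of $|\log q-h|$ over quadratics $h$, to additive accuracy $\tau$, on $\mathrm{poly}(d/\delta)$ fresh complete records. With probability at least $0.98$,*

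$$
\|\hat h-\log p_\star\|_{L^2(p_\star)}\le C\tau/\delta^2 .
$$

This regression is a linear program. The extrapolation uses polynomial anti-concentration [22], as in truncated statistics [10].

## 5 Application to Gaussian Learning

To apply the reduction, we need a reference for which a dimension-independent degree suffices.

**Definition 2.** For $\kappa\ge1$, a Gaussian $\gamma$ with covariance $\Sigma$ is *$\kappa$-warm* if $\mathrm{KL}(\gamma\|p_\star)\le\ell$ and $\kappa^{-1}\Sigma_\star\preceq\Sigma\preceq\kappa\Sigma_\star$.

**Proposition 3.** *If $\gamma$ is $\kappa$-warm and $K\ge C\kappa(\ell+\log(\kappa/a))$, then $\min_{A\in\mathcal A}\mathrm{KL}(p_\star\|q_A)\le4a$.*

**Proposition 4.** *Each of the following holds with probability at least $0.98$.*

1. *For a $\delta$-complete instance, the Gaussian with the empirical mean and covariance of $\mathrm{poly}(d/\delta)$ complete records is $(e^3/\delta^2)$-warm.*
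2. *For a $\delta$-positive instance, an $e^4$-warm Gaussian can be computed from $d^{O(\ell)}$ complete records in time $d^{O(\ell)}$.*

The first initialization is the one used for truncated Gaussians [10]. The second uses high moments, which bounded selection cannot distort much. Tail and moment information of this kind also underlies estimation under realizable contamination [23, 24].

Propositions 2–4 already give a learner, but its degree grows with $\log(1/\varepsilon)$. We remove this dependence by stopping at accuracy $\mathrm{poly}(\delta)$ and returning to the Gaussian family.

Let $\gamma'\propto e^{\hat h}$. Let $\phi$ be an orthonormal basis of the mean-zero quadratics in $L^2(\gamma')$, of size $D=d(d+3)/2$. Define

$$
p_\theta:=e^{\theta^\top\phi-\Lambda(\theta)}\gamma',\qquad
g_\theta(Z):=\mathbb E_{p_\theta}[\phi\mid Z]-\mathbb E_{p_\theta}\phi,
$$

where $\Lambda$ is the log normalizer. For $t_0=\lceil CD/\lambda^4\rceil$ and $\theta_{t_0}=0$, compute

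$$
\theta_{t+1}=\theta_t+\frac{8}{\lambda t}\,g_{\theta_t}(Z_t),\qquad
\bar\theta=\frac{\sum_{t=t_0}^T(t-1)\theta_t}{\sum_{t=t_0}^T(t-1)},\tag{2}
$$

aborting if $\|\theta_t\|>1/4$. This is recursive estimation with incomplete data [25], combined with the averaging weights of [26].

**Proposition 5.** *Suppose $0<\lambda\le\lambda_\star$ and $\|\hat h-\log p_\star\|_{L^2(p_\star)}\le c\lambda^{3/2}$. Then $\gamma'$ is a Gaussian. If $T\ge t_0^2+CD/(\lambda\varepsilon^2)$, then $\mathrm{KL}(p_\star\|p_{\bar\theta})\le\varepsilon^2$ with probability at least $0.98$.*

The required initial accuracy does not depend on $d$, which keeps the degree $K$ independent of $d$.

**Proof of Theorem 1.** We may assume $\lambda\ge c\delta^5$, since this is always a valid lower bound on $\lambda_\star$. Set $\tau=c\delta^2\lambda^{3/2}$ and $a=\delta\tau^2/500$, so that $\log(1/a)=O(\ell)$. Run four stages on fresh records.

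1. Compute a $\kappa$-warm reference by Proposition 4. Then Proposition 3 applies with $K=O(\kappa\ell)$.
2. Run (1) for $\lceil2N^2/a^4\rceil$ rounds. Theorem 2 gives $\mathbb EL(q_{\bar A})\le5a$. By Markov's inequality, $L(q_{\bar A})\le\delta\tau^2$ with probability at least $0.99$.
3. Apply Proposition 2 to $q_{\bar A}$. By the choice of $\tau$, the result satisfies the hypothesis of Proposition 5.
4. Run (2) and return $p_{\bar\theta}$.

Collecting $m$ complete records takes at most $100m/\delta$ records with probability at least $0.99$. The total failure probability is therefore at most $0.08$. The first three stages and the term $t_0^2$ cost $d^{O(\kappa\ell)}$, because $d\ge2$. Each step of (2) costs $\mathrm{poly}(d)$. Taking $\kappa=e^3/\delta^2$ or $\kappa=e^4$ gives the two claims. ∎

## 6 Conclusion

We show that a Gaussian can be learned in polynomial time under any MAR mechanism that leaves a constant fraction of the records complete. Imputing within the Gaussian family can create exponentially many wrong equilibria. Imputing within a convex family of constant degree avoids them and reaches the region where local estimation succeeds.

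Several questions remain. Our exponent grows as $\delta$ decreases, and we prove no computational lower bound, so a running time of $\mathrm{poly}(d,1/\delta,1/\varepsilon)$ is still open. It would also be useful to replace complete records by a condition on jointly observed pairs of coordinates.

## A Proofs

### A.1 Basic Inequalities

We use three facts about polynomials under a Gaussian measure.

- **(G1)** If $\deg h\le j$, then $\|h\|_4\le3^{j/2}\|h\|_2$ [27].
- **(G2)** If $h\ne0$ is quadratic, then $\Pr(|h|\le t\|h\|_2)\le C\sqrt t$ for all $t>0$ [22].
- **(G3)** If $h$ is quadratic and $\|h\|_2\le1$, then $\mathbb Ee^{|h|/4}\le3$.

To verify (G3), write $h=b_0+\sum_i b_iy_i+\sum_i a_i(y_i^2-1)$ in suitable standard Gaussian coordinates, with $b_0^2+\sum_i b_i^2+2\sum_i a_i^2\le1$. For $s=\pm1/4$,

$$
\log\mathbb Ee^{sh}=sb_0+\sum_i\left[-sa_i-\tfrac12\log(1-2sa_i)+\frac{s^2b_i^2}{2(1-2sa_i)}\right]\le\tfrac14+s^2\sum_i(2a_i^2+b_i^2)\le\tfrac5{16}.
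$$

Adding the two exponential moments gives (G3).

Let $\nu:=wp_\star/\mathbb E_\star w$ be the law of a complete record. Completeness gives $\nu\le p_\star/\delta$. Applying (G2) with $t=c\delta^2$ shows that $|h|>t\|h\|_{L^2(p_\star)}$ with $\nu$-probability at least $1/2$. Hence every quadratic satisfies

$$
\mathbb E_\nu|h|\ge c_0\delta^2\|h\|_{L^2(p_\star)}\tag{3}
$$

for an absolute constant $c_0>0$.

For centered $h$, retaining only the complete pattern gives $\mathrm{Var}(\mathbb E_\star[h\mid Z])\ge\mathbb E_\star[wh^2]$. This proves $\lambda_\star\ge\delta$ under positivity. Together with (3), it proves $\lambda_\star\ge c_0^2\delta^5$ under completeness.

Finally, since $p_\star^\pi$ and $q^\pi$ both have mass one,

$$
L(q)=\sum_o\int\pi_o\left(p_{\star,o}\log\frac{p_{\star,o}}{q_o}-p_{\star,o}+q_o\right).
$$

Every integrand is nonnegative. With $W:=\log(q/p_\star)$, the complete pattern gives

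$$
L(q)\ge\mathbb E_\star[w(e^W-1-W)].\tag{4}
$$

### A.2 Proof of Proposition 1

First let $d=2$. Let $p_\star$ be centered, with unit variances and correlation $1/2$. For $\tau<1/2$, set $\delta=\tau^3$ and $b(t)=\frac12\mathbf 1\{|t|\le\tau\}$. With probability $\delta$, reveal everything. Otherwise use the base mechanism

$$
\pi_{\{1\}}=\frac{1-b(x_1)}2,\qquad
\pi_{\{2\}}=\frac{1-b(x_2)}2,\qquad
\pi_{\{1,2\}}=\frac{b(x_1)+b(x_2)}2 .
$$

Let $p_-$ have the same marginals as $p_\star$ and correlation $-1/2$. Since $\log(p_\star/p_-)=\frac43x_1x_2$,

$$
L(p_-)=\tfrac43\mathbb E_\star[wX_1X_2]=\tfrac23\big(\delta+(1-\delta)\mathbb E_\star[b(X_1)X_1^2]\big)=O(\tau^3).
$$

**A barrier at zero correlation.** Let $L_0$ be the infimum of $L$ over Gaussians with diagonal covariance. We claim that $L_0>L(p_-)$ for all small $\tau$.

Otherwise, along a sequence $\tau\to0$, some diagonal Gaussians $q_\tau$ have $L(q_\tau)=O(\tau^3)$. Use $\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2$. Each singleton pattern has probability at least $1/5$ everywhere, so the marginals of $q_\tau$ converge to $\mathcal N(0,1)$. Thus $q_\tau$ converges locally uniformly to the standard Gaussian density, which differs from $p_\star$ at the origin. It follows that $(\sqrt{p_\star}-\sqrt{q_\tau})^2\ge c$ on a fixed square around the origin. Since $w\ge1/5$ on the strip $|x_1|\le\tau$, we get $L(q_\tau)\ge c\tau$, a contradiction.

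**Trapping.** Fix such a $\tau$. Let $U$ be the open set of negatively correlated Gaussians with $L<L_0$. It contains $p_-$. Jensen's inequality gives

$$
L(q')-L(q)\le f_q(q')-f_q(q),
$$

and $f_q$ is strictly convex in the natural parameters of $q'$. Hence $L\le L(q)$ along the natural-parameter segment from $q$ to its EM update. For $q\in U$, this segment cannot contain a diagonal Gaussian, so EM preserves $U$. An EM step also strictly decreases $L$ unless it is at a fixed point.

By (4), $L(q)\ge\delta\,\mathrm{KL}(p_\star\|q)$, so the sublevel sets of $L$ are compact. Let $q_-$ minimize $L$ among centered Gaussians with nonpositive correlation. Then $q_-\in U$. Its EM update lies in $U$ and is centered, by symmetry under $x\mapsto-x$. Minimality makes $q_-$ a fixed point.

**Higher dimensions.** Take $d/2$ independent pairs. With probability $\delta$ reveal everything, and otherwise apply the base mechanism independently to each pair. Let $q$ be any product whose factors are $p_\star$ or $q_-$. Each pair completed by $q$ has the mean and covariance of its factor. Given the initial coin, different completed pairs are independent and centered, so their cross-covariances vanish. Thus all $2^{d/2}$ products are equilibria.

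**Chained regressions.** Complete the data using an equilibrium $q$. The normal equations and the residual variance identity for $q$'s regression of $X_j$ on $X_{-j}$ hold over all records, because the first two moments match. They also hold over the records in which $X_j$ was imputed. By subtraction, they hold over the records in which $X_j$ was observed. Refitting therefore returns the same conditional, and reimputing preserves the completed law. ∎

### A.3 Proof of Theorem 2

Let $l_t(A)=-\log\langle A,M(Z_t)\rangle$. Since $M\succeq0$ and $A\succeq(a/N)I$,

$$
\|\nabla l_t(A)\|_F\le\frac{\operatorname{tr}M}{(a/N)\operatorname{tr}M}=\frac Na .
$$

The diameter of $\mathcal A$ is at most $\sqrt2$. Expanding $\|A_{t+1}-A\|_F^2$, using convexity and summing gives

$$
\sum_{t=1}^T\big(l_t(A_t)-l_t(A)\big)\le\frac1\eta+\frac{\eta TN^2}{2a^2}=\frac{N\sqrt{2T}}a
$$

for every $A\in\mathcal A$. The record $Z_t$ is independent of $A_t$, so the $t$th summand has expectation $\mathbb EL(q_{A_t})-L(q_A)$. Convexity of $L(q_A)$ and the data processing inequality $L(q_A)\le\mathrm{KL}(p_\star\|q_A)$ finish the proof. ∎

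### A.4 Proof of Proposition 2

The function $F(y)=e^y-1-y$ is convex, $F(0)=0$, and $F(\pm\tau)\ge\tau^2/3$. Hence $|y|\le\tau+3F(y)/\tau$ for every $y$. By (4), $\mathbb E_\nu F(W)\le\tau^2$, so $\mathbb E_\nu|W|\le4\tau$.

Let $\hat{\mathbb E}$ denote the average over $m$ complete records. With probability at least $0.99$, we have $\hat{\mathbb E}|W|\le400\tau$.

An orthonormal basis $\chi$ of the quadratics in $L^2(p_\star)$ satisfies $\mathbb E_\nu\|\chi\|^2\le(d+1)^2/\delta$. Symmetrization and the contraction inequality give

$$
\mathbb E\sup_{\|h\|_{L^2(p_\star)}\le1}\big(\mathbb E_\nu|h|-\hat{\mathbb E}|h|\big)\le\frac{2(d+1)}{\sqrt{\delta m}},
$$

where $h$ ranges over quadratics. Take $m\ge Cd^2/\delta^5$. By (3) and Markov's inequality, with probability at least $0.99$ every quadratic satisfies $\hat{\mathbb E}|h|\ge\frac12c_0\delta^2\|h\|_{L^2(p_\star)}$. Since $\log p_\star$ is a candidate in the regression,

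$$
\tfrac12c_0\delta^2\|\hat h-\log p_\star\|_{L^2(p_\star)}\le\hat{\mathbb E}|\hat h-\log p_\star|\le2\hat{\mathbb E}|W|+\tau\le801\tau. \qquad ∎
$$

### A.5 Proof of Proposition 3

Put $r=p_\star/\gamma$. We approximate $\sqrt r$ by a polynomial and then convert the error to KL divergence.

**Hermite decay.** Choose coordinates in which $\gamma=\mathcal N(0,I)$ and $p_\star=\mathcal N(\mu,\Sigma)$. Completing the square gives $\sqrt r=b\,u$, where $b=\mathbb E_\gamma\sqrt r\le1$ and

$$
u=\frac{\mathcal N(m,I+E)}{\gamma},\qquad E=(\Sigma-I)(\Sigma+I)^{-1},\qquad m=(I+\Sigma)^{-1}\mu.
$$

Warmness gives $\|E\|\le(\kappa-1)/(\kappa+1)$. Jensen's inequality gives $b\ge e^{-\ell/2}$.

Let $u_k$ be the degree-$k$ Hermite component of $u$. For $z\ge1$ with $z\|E\|<1$, the Ornstein–Uhlenbeck operator with correlation $z^{-1/2}$ maps $\mathcal N(\sqrt z\,m,I+zE)/\gamma$ to $u$. This operator multiplies degree $k$ by $z^{-k/2}$ [27]. A Gaussian integral therefore gives

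$$
\Psi(z):=\sum_kz^k\|u_k\|_{L^2(\gamma)}^2=\det(I-z^2E^2)^{-1/2}\exp\!\big(z\,m^\top(I-zE)^{-1}m\big).
$$

Since $\|\sqrt r\|_{L^2(\gamma)}=1$, we have $\Psi(1)=b^{-2}\le e^\ell$.

Take $z=1+1/\kappa$. Every eigenvalue $\beta$ of $E$ satisfies $1-z|\beta|\ge1/\kappa$. Consequently,

$$
\frac z{1-z\beta}\le\frac4{1-\beta},\qquad
\frac{1-\beta^2}{1-z^2\beta^2}\le1+3\beta^2\le(1-\beta^2)^{-3}.
$$

These inequalities give $\Psi(z)\le\Psi(1)^4\le e^{4\ell}$. Let $s$ be the projection of $\sqrt r$ onto degrees at most $K$, and let $\zeta=\sqrt r-s$. With norms in $L^2(\gamma)$,

$$
\|\zeta\|^2\le z^{-K}\Psi(z)\le e^{4\ell-K/(2\kappa)}.\tag{5}
$$

**Size of $\log r$.** In coordinates where $p_\star$ is standard, write $\gamma=\mathcal N(v,S)$. For $0<y\le\kappa$, we have $y-1-\log y\ge(y-1)^2/(2\kappa)$. Warmness thus gives $\|v\|^2\le2\ell$ and $\|S-I\|_F^2\le4\kappa\ell$. Using $y^{-1}-1+\log y\le(y-1)^2/y$,

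$$
0\le\mathbb E_\star\log r\le\tfrac\kappa2\big(\|v\|^2+\|S-I\|_F^2\big)\le3\kappa^2\ell,
$$

$$
\mathrm{Var}_\star(\log r)=\tfrac12\|S^{-1}-I\|_F^2+\|S^{-1}v\|^2\le4\kappa^3\ell.
$$

Hence $\|\log r\|_{L^2(p_\star)}\le5\kappa^2\ell$.

**Conversion to KL.** On $G=\{|\zeta|\le\sqrt r/2\}$, we have $\log(r/s^2)\le4|\zeta|/\sqrt r$. The expectation of this upper bound under $p_\star$ is at most $4\|\zeta\|$. Also $p_\star(G^c)\le4\|\zeta\|^2$, and everywhere $\log(r/(s^2+a))\le|\log r|+\log(1/a)$. Cauchy–Schwarz gives

$$
\mathbb E_\star\log\frac r{s^2+a}\le\|\zeta\|\big(4+10\kappa^2\ell+2\log(1/a)\big)\le a,
$$

where the last step uses (5) and the choice of $K$.

Write $s=\mathbf s^\top\psi$, so that $0<\|\mathbf s\|\le1$, and take

$$
A=(1-2a)\frac{\mathbf s\mathbf s^\top}{\|\mathbf s\|^2}+a\,e_1e_1^\top+\frac aNI\in\mathcal A.
$$

Then $q_A/\gamma\ge(1-2a)(s^2+a)$. Therefore $\mathrm{KL}(p_\star\|q_A)\le a-\log(1-2a)\le4a$. ∎

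### A.6 Proof of Proposition 4

**Part 1.** Let $\gamma_\nu$ be the Gaussian with the mean and covariance of $\nu$. Since $\log(\gamma_\nu/p_\star)$ is quadratic,

$$
\mathrm{KL}(\gamma_\nu\|p_\star)=\mathrm{KL}(\nu\|p_\star)-\mathrm{KL}(\nu\|\gamma_\nu)\le\log(1/\delta).
$$

The estimator is affine equivariant, so assume $p_\star$ is standard. Then

$$
\mathrm{KL}(\mathcal N(v,S)\|p_\star)=\tfrac12\|v\|^2+\tfrac12\sum_i(s_i-1-\log s_i),\tag{6}
$$

where $s_i$ are the eigenvalues of $S$. For $\gamma_\nu$, they are at least $\delta^2/e$. Thus (6) is $\mathrm{poly}(d/\delta)$-Lipschitz within distance $\delta^2/(2e)$ of the parameters of $\gamma_\nu$.

Each coordinate has fourth moment at most $3/\delta$ under $\nu$. By Chebyshev's inequality, $\mathrm{poly}(d/\delta)$ complete records give an empirical Gaussian $\gamma_0$ with $\mathrm{KL}(\gamma_0\|p_\star)\le\ell$, with probability at least $0.99$. By (6), its eigenvalues lie in $[e^{-2\ell-1},e^{2\ell+1}]$. Since $e^{2\ell+1}=e^3/\delta^2$, this proves Part 1.

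**Part 2: high moments.** Positivity gives $\delta p_\star\le\nu\le p_\star/\delta$. Set $j=\lceil24\ell\rceil$, and take an orthonormal basis in $L^2(p_\star)$ of the polynomials of degree at most $j$. By (G1), the product of two basis elements has second moment at most $9^j/\delta$ under $\nu$.

With $C(d+1)^{2j}9^j/\delta^3$ complete records, the empirical Gram matrix is therefore within $\delta/2$ of its expectation in Frobenius norm, with probability at least $0.99$. On this event,

$$
e^{-\ell}\mathbb E_\star h^2\le\hat{\mathbb E}h^2\le e^\ell\mathbb E_\star h^2\qquad\text{whenever }\deg h\le j.\tag{7}
$$

In any linear coordinates, define an operator $B$ on symmetric $j$-tensors by

$$
\langle b,Bb\rangle=\frac1{j!}\min_{\deg h<j}\hat{\mathbb E}\big(\langle b,X^{\otimes j}\rangle-h(X)\big)^2.
$$

It is computable as a Schur complement. With $\mathbb E_\star$ in place of $\hat{\mathbb E}$, the right side equals $\langle b,\Sigma_\star^{\otimes j}b\rangle$, by the Wiener chaos isometry [27]. Thus (7) gives

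$$
e^{-\ell}\Sigma_\star^{\otimes j}\preceq B\preceq e^\ell\Sigma_\star^{\otimes j}.
$$

For symmetric $Y$, let $\Gamma(Y)$ be the sum of the $j$ operators that apply $Y$ to one tensor factor, restricted to symmetric tensors. This map is linear, $\|\Gamma(Y)\|=j\|Y\|$, and $\log(\Sigma_\star^{\otimes j})=\Gamma(\log\Sigma_\star)$. The matrix logarithm is operator monotone, so

$$
\|\log B-\Gamma(\log\Sigma_\star)\|\le\ell.
$$

A semidefinite program of size $d^{O(j)}$ finds a symmetric $Y$ with $\|\log B-\Gamma(Y)\|\le2\ell$. It follows that

$$
\|Y-\log\Sigma_\star\|\le3\ell/j\le1/8.\tag{8}
$$

**Part 2: multiplicative accuracy.** Let $\rho(P,Q)$ be the least $t\ge0$ with $e^{-t}P\preceq Q\preceq e^tP$. This is a congruence-invariant metric. For symmetric $U,V$ of norm at most one, we have $\|e^U-e^V\|\le e\|U-V\|$ and $e^U,e^V\succeq e^{-1}I$. Hence $\rho(e^U,e^V)\le e^2\|U-V\|$.

Initialize $P$ at the empirical covariance. By (7), $\rho(P,\Sigma_\star)\le\ell$. Put $\alpha=1/(2\ell)$ and repeat the following step: change coordinates so that $P=I$, compute $Y$ as in (8), and replace $P$ by $e^{\alpha Y}$. As long as $\rho(P,\Sigma_\star)\le\ell$,

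$$
\rho(e^{\alpha Y},\Sigma_\star)\le\rho(e^{\alpha Y},\Sigma_\star^\alpha)+\rho(\Sigma_\star^\alpha,\Sigma_\star)\le\alpha+(1-\alpha)\rho(P,\Sigma_\star).
$$

The bound $\ell$ is preserved, and after $\lceil2\ell\log\ell\rceil$ steps we have $\rho(P,\Sigma_\star)\le2$.

**Part 2: keeping the KL bound.** In coordinates where $P=I$, write $\gamma_0=\mathcal N(v,S)$. Clip the eigenvalues of $S$ to $[e^{-2},e^2]$ to obtain $\tilde S$, and set $\gamma=\mathcal N(v,\tilde S)$. Then $\rho(\tilde S,\Sigma_\star)\le4$. Direct expansion gives

$$
\mathrm{KL}(\gamma_0\|p_\star)=\mathrm{KL}(\gamma_0\|\gamma)+\mathrm{KL}(\gamma\|p_\star)+\tfrac12\langle S-\tilde S,\Sigma_\star^{-1}-\tilde S^{-1}\rangle.
$$

In an eigenbasis of $S$, the diagonal entries of $\Sigma_\star^{-1}$ lie in $[e^{-2},e^2]$. Each clipped eigenvalue therefore contributes a nonnegative amount to the last term. Thus $\mathrm{KL}(\gamma\|p_\star)\le\ell$, and $\gamma$ is $e^4$-warm. ∎

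### A.7 Proof of Proposition 5

**The starting point.** Let $h_0=\log p_\star-\hat h$ and $\xi=\|h_0\|_{L^2(p_\star)}\le1/8$. By (G3), $e^{\hat h}=e^{-h_0}p_\star$ is integrable, so $\gamma'$ is a Gaussian. We have $p_\star=p_{\theta_\star}$, where (G1), (G3) and Jensen's inequality give

$$
\|\theta_\star\|^2=\mathrm{Var}_{\gamma'}(h_0)\le\frac{\mathbb E_\star[h_0^2e^{-h_0}]}{\mathbb E_\star e^{-h_0}}\le C\xi^2.
$$

**Dimension-free smoothness.** By (G3) and Jensen's inequality, $0\le\Lambda(\theta)\le\log3$ for $\|\theta\|\le1/4$. Let $\|\theta\|,\|\theta_\star\|\le1/12$, and let $h=v^\top\phi$ for a unit vector $v$. Then

$$
\mathbb E_{p_\theta}(p_\star/p_\theta)^2=e^{\Lambda(2\theta_\star-\theta)-2\Lambda(\theta_\star)+\Lambda(\theta)}\le9,
\qquad \mathbb E_{p_\theta}h^8\le C.
$$

The second bound follows from Cauchy–Schwarz and (G3). The likelihood ratio of the records is $\mathbb E_{p_\theta}[p_\star/p_\theta\mid Z]$, so its second moment under $p_\theta^\pi$ is also at most $9$. A change of measure and Cauchy–Schwarz give

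$$
\mathbb E_{Z\sim p_\star^\pi}\,\mathbb E_{p_\theta}[h^4\mid Z]\le C.\tag{9}
$$

The Jacobian of $g_\theta$ is

$$
H_\theta(Z)=\mathrm{Cov}_{p_\theta}(\phi\mid Z)-\mathrm{Cov}_{p_\theta}(\phi).
$$

Its directional derivatives are differences of conditional and unconditional third central moments. By (9) and Hölder's inequality, for all unit vectors $u,v,v'$,

$$
\mathbb E(v^\top g_\theta)^2\le C,\qquad
\mathbb E(v^\top H_\theta u)^2\le C,\qquad
\mathbb E|\partial_u(v^\top H_\theta v')|\le C.
$$

Integrate along segments, using $\partial_u(v^\top g_\theta)^2=2(v^\top g_\theta)(v^\top H_\theta u)$. This shows that $\mathbb EH_\theta$, $\mathbb Eg_\theta g_\theta^\top$ and $\nabla^2\Lambda(\theta)$ are $C_1$-Lipschitz in operator norm on this ball, for an absolute constant $C_1\ge6$.

Set $R=\lambda/(4C_1)$. For a small enough constant in the hypothesis, $\|\theta_\star\|^2\le\lambda R^2/800$. Since $\nabla^2\Lambda(0)=I$, we have $I/2\preceq\nabla^2\Lambda(\theta)\preceq2I$ whenever $\|\theta-\theta_\star\|\le R$.

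At the truth, $\mathbb Eg_{\theta_\star}=0$. The law of total variance and the definition of $\lambda_\star$ give

$$
J:=\mathbb Eg_{\theta_\star}g_{\theta_\star}^\top=-\mathbb EH_{\theta_\star},\qquad(\lambda/2)I\preceq J\preceq2I.
$$

For $\Delta=\theta-\theta_\star$ with $\|\Delta\|\le R$, the Lipschitz bounds imply

$$
\|\mathbb Eg_\theta+J\Delta\|\le\tfrac\lambda4\|\Delta\|,\qquad\mathbb Eg_\theta g_\theta^\top\preceq2J.\tag{10}
$$

**Staying near the truth.** Write $\Delta_t=\theta_t-\theta_\star$, $V_t=\Delta_t^\top J^{-1}\Delta_t$ and $\eta_t=8/(\lambda t)$. Let $\sigma$ be the first $t$ with $\|\Delta_t\|>R$. On $\{t<\sigma\}$, (10) gives

$$
\mathbb E[V_{t+1}\mid\theta_{t_0},\dots,\theta_t]\le V_t-\eta_t\|\Delta_t\|^2+2D\eta_t^2.\tag{11}
$$

Thus $V_t+2D\sum_{s\ge t}\eta_s^2$, stopped at $\sigma$, is a nonnegative supermartingale. By the choice of $t_0$, its initial value is at most

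$$
\frac{2\|\theta_\star\|^2}\lambda+\frac{128D}{\lambda^2(t_0-1)}\le\frac{R^2}{200}.
$$

At exit, $V_\sigma\ge R^2/2$. The maximal inequality gives $\Pr(\sigma<\infty)\le0.01$. The algorithm does not abort before $\sigma$.

**The rate.** Define $v_t=\mathbb E[V_t\mathbf 1\{t<\sigma\}]$ and $b_t=\mathbb E[\|\Delta_t\|^2\mathbf 1\{t<\sigma\}]$. Since $b_t\ge\lambda v_t/2$, (11) implies

$$
v_{t+1}\le\left(1-\frac2t\right)v_t-\frac{4b_t}{\lambda t}+\frac{128D}{\lambda^2t^2}.
$$

Multiply by $t(t-1)$ and telescope. Using $v_{t_0}\le1$ and $T\ge t_0^2$,

$$
\sum_{t=t_0}^T(t-1)b_t\le t_0^2+\frac{32DT}\lambda\le\frac{33DT}\lambda.
$$

The weights in (2) sum to at least $T^2/4$. Convexity therefore gives

$$
\mathbb E\big[\|\bar\theta-\theta_\star\|^2\mathbf 1\{\sigma>T\}\big]\le\frac{132D}{\lambda T}\le\frac{\varepsilon^2}{100}.
$$

With probability at least $0.98$, both $\sigma>T$ and $\|\bar\theta-\theta_\star\|\le\varepsilon$ hold. On this event, $\nabla^2\Lambda\preceq2I$ along the segment from $\theta_\star$ to $\bar\theta$, so

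$$
\mathrm{KL}(p_\star\|p_{\bar\theta})=\Lambda(\bar\theta)-\Lambda(\theta_\star)-\nabla\Lambda(\theta_\star)^\top(\bar\theta-\theta_\star)\le\varepsilon^2. \qquad ∎
$$
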